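# Minimax Regret of Mobile Multi-Agent Bandits with Non-Stationary Rewards and the Independence Number of the Spatial Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ agents moves on a graph whose $K$ vertices carry the options of a multi-armed bandit. As in the model of Pankayaraj, Maithripala and Berg, the mean rewards may vary arbitrarily in time, provided that the lowest mean of the best option exceeds the highest mean of every other option. We determine the long-horizon minimax regret of this problem, up to logarithmic factors, for every connected graph, team size and noise level $\sigma\le1$. Unlike in the stationary problem, the graph enters the leading term, and it does so through a capacitated form of its independence number $\alpha$. At low noise the regret per agent is of order $(\alpha-n)\sqrt{T/(n\alpha)}$ for $n<\alpha$, and this term vanishes exactly when $n$ reaches $\alpha$. The lower bound holds for centralized teams. The matching policy is decentralized, and each agent only observes whether one fixed neighbor samples or abstains. The same policy improves the known dependence on the gap $\Delta$ from $\Delta^{-2}$ to the optimal $\Delta^{-1}$.

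## I. Introduction

The subject of this paper is a multi-armed bandit (MAB) whose options lie on the vertices of a spatial graph. An agent crosses at most one edge per step, may sample only the option it occupies, and overhears only the latest choice and reward of a few teammates. Pankayaraj, Maithripala and Berg [1] studied this problem with non-stationary means, assuming that the range of the best option lies a gap $\Delta$ above the ranges of all others. For their upper confidence bound policy they obtained a regret per agent of order $K\sigma^2\log T/\Delta^2$, not counting reward lost in transit. We ask how small the regret can be in this model, and how the answer depends on the graph, the team size and the communication.

With stationary means, travel is known to be cheap. Switching costs do not change the leading logarithmic term [2]. The bounds for one agent [3] and for a centralized team [4] depend on the graph only through a term logarithmic in $T$.

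With free movement, non-stationarity is also cheap when the best option is fixed. Randomized elimination [5] and Tsallis-INF [6] then have regret of order $K\log T/\Delta$. Both rely on switching options freely.

When the two difficulties are combined, the known results concern other reward classes. Adversarial rewards with switching costs give regret $T^{2/3}$ up to logarithms [7], [8], although observing two arms at once restores $\sqrt T$ [9]. For constant gaps over a drifting baseline, the bounds of [10] were improved in [11] to $\min\{\Delta^{-2},T^{2/3}\}$, up to logarithms. That rate is optimal among algorithms with $O(T^{2/3})$ adversarial regret. To our knowledge, no graph-dependent lower bound was known for the reward class of [1].

We show that the minimax regret per agent is, up to logarithmic factors and a lower-order term,
$$
\sqrt T\,\min_{\lambda\ge K/n}\left\{\sigma\sqrt\lambda+\frac{(\alpha_\lambda-n)_+}{\sqrt{n\alpha_\lambda}}\right\}.
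$$
Here $\alpha_\lambda$ is the number of agents needed to look after the worst set of options, when no agent may leave that set and each can look after at most $\lambda$ options. The graph matters because any option that is still a candidate may suddenly improve. The team must therefore patrol all candidates, and it pays whenever a patrol crosses a poor option.

Several ingredients come from earlier work. Hiding a change in an unobserved interval is the idea behind the lower bound of Garivier and Moulines [12]. Patrolling for changes is studied, with a different objective, in [13]. Our policy uses successive elimination [14], randomized sampling order [5], signaling through actions [15] and systematic sampling [16]. The independence number also governs bandits with feedback graphs [17], but there the graph describes side observations rather than movement.

Section II states the problem. Section III gives the policy and the upper and lower bounds. Section IV evaluates the rate on examples. The proofs are in the appendix.

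## II. The Multi-Agent Bandit Problem with Separated Non-Stationary Rewards

The agents are numbered $0,\dots,n-1$ and start at arbitrary vertices. The reward of option $i$ at time $t$ is $X_i^t$, with mean $\mu_i^t$.

**Assumption 1.**

- **(a)** The options are the $K\ge2$ vertices of a known, connected, undirected graph $G=(V,E)$.
- **(b)** The means $\mu_i^t\in[0,1]$ are fixed in advance. There are $i_*\in V$ and $\Delta>0$ such that $\mu_{i_*}^t-\mu_i^r\ge\Delta$ for all times $t,r$ and all $i\ne i_*$.
- **(c)** The reward vectors at different times are independent, and $\mathbb E e^{y(X_i^t-\mu_i^t)}\le e^{y^2\sigma^2/2}$ for all real $y$, where $0<\sigma\le1$.

This is the assumption of [1], with the means normalized and with the independence needed for concentration made explicit.

At time $t$, agent $j$ stays or crosses one edge. It then either samples the option it occupies, which we denote by $\varphi_j^t$, or abstains, in which case $\varphi_j^t=\varnothing$. Agents sampling the same option at the same time receive the same reward. Each agent also hears the current choice and reward of at most $\gamma$ other agents, where $\gamma\ge1$. A decentralized policy uses only this information and private randomness. It may depend on $G,n,\sigma,T$ and the agent's number, but not on $\Delta$.

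**Definition 1.** With $\mu_\varnothing^t=0$, the regret per agent is
$$
R(T)=\frac1n\,\mathbb E\sum_{j}\sum_{t=1}^T\left(\mu_{i_*}^t-\mu^t_{\varphi_j^t}\right).
$$
The minimax regret $R^*(T)$ is the infimum over decentralized policies of the supremum of $R(T)$ over instances satisfying Assumption 1.

The self regret of [1] omits the steps at which an agent abstains. We count them, since otherwise never sampling would be optimal. Our upper bound therefore applies to self regret as well.

For an example, take a path with three vertices. Let the two ends have means very close to $1/2$, and let the middle have mean $0$. A single agent that changes ends every $W$ steps loses order $T/W$ in transit. It loses order $W$ if the better end jumps to $1$ while it is away. This suggests regret $\sqrt T$ however small the noise is. Two agents, one at each end, avoid both losses.

**Definition 2.** For an integer $\lambda\ge1$, let
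$$
\alpha_\lambda=\max_{A\subseteq V}\ \sum_{\mathcal C\text{ component of }G[A]}\left\lceil\frac{|\mathcal C|}{\lambda}\right\rceil,
\qquad
\kappa_\lambda=\frac{(\alpha_\lambda-n)_+}{\sqrt{n\alpha_\lambda}},
$$
and let
$$
\Phi=\min_{\lambda\ge K/n}\left\{\sigma\sqrt\lambda+\kappa_\lambda\right\}.
$$

The largest number of components of an induced subgraph is the independence number $\alpha$. Hence
$$
\alpha\le\alpha_\lambda\le\min\{K,\ \alpha+K/\lambda\},\qquad \alpha_\lambda=\alpha\ \text{ for }\lambda\ge K. \tag{1}
$$
In particular, the minimum defining $\Phi$ is attained at some $\lambda\le K$. Throughout, $\ell=\ln T$, and $C$ denotes an absolute constant that may change between occurrences.

Our estimates are kept in *accounts*. An account for option $i$ receives at most one reward $X_i^t$ per step, and whether it does so is determined by the team's past and its random choices. Rewards are clipped to $[-T^2,T^2]$ and rounded to the nearest multiple of $T^{-2}$. An account with $N$ entries and average $\widehat X$ has the interval
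$$
[L,U]=[\widehat X-\rho(N),\ \widehat X+\rho(N)],\qquad \rho(N)=5\sigma\sqrt{\ell/N}.
$$
A run is *sound* up to a given time if, until then, every such interval has always contained the average of the means of its entries.

**Lemma 1.** *If $T\ge K$, $\sigma\ge1/T$ and there are at most $6K^2$ accounts, then the run is sound up to time $T$ with probability at least $1-2/T$.*

## III. Patrol Based Decentralized Policy

Fix an integer $\lambda\in[K/n,K]$. We may assume $n<2K$. A larger team is split into independent groups with sizes in $[K,2K)$, and $\kappa_\lambda=0$ for each group. Put
$$
Q=K^4,\qquad B=6K^6\ell,\qquad p=(1-n/\alpha_\lambda)_+,\qquad \kappa=\kappa_\lambda=p\sqrt{\alpha_\lambda/n}.
$$
Let $W(s)=B+\kappa p^{-2}\sqrt s$ if $p>0$, and $W(s)=B$ if $p=0$.

We describe the policy with shared random draws. The appendix removes this requirement.

### A. Motion and Option Selection Policy

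The agents maintain a common set $A$ of *active* options, initially $V$, and a common interval $[a,b]$, initially $[0,1]$. Both change only at the meetings described in Section III-B.

For components $\mathcal C,\mathcal C'$ of $G[A]$, let $c(\mathcal C,\mathcal C')$ be the least number of inactive vertices on a path between them. The next lemma adapts the connected domination argument of Duchet and Meyniel [18].

**Lemma 2.** *The components of $G[A]$ can be ordered so that $\sum_k c(\mathcal C_k,\mathcal C_{k+1})\le6\alpha$.*

Given $A$, the agents cut the components into *pieces*, which need not be connected.

- If $\alpha_\lambda<2n$, each component $\mathcal C$ is cut into $\lceil|\mathcal C|/\lambda\rceil$ pieces of at most $\lambda$ options.
- Otherwise each active option is a piece.
- If there are fewer than $n$ of these *original* pieces, one-option pieces called *copies* are added until there are $n$. No option is copied more than $\lceil n/|A|\rceil$ times.

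The pieces are numbered $0,\dots,M-1$, following the order of Lemma 2. Put $f=n/M$ and $J=\lceil1/f\rceil$. Then
$$
1\le fJ\le2,\qquad 1-f\le2p,\qquad J|P|\le2\lambda\ \text{ for every piece }P. \tag{2}
$$
Indeed, in the first case $M\le\max\{\alpha_\lambda,n\}$ and $J\le2$. In the second case $p\ge1/2$ and $J\le\lceil K/n\rceil\le\lambda$.

**Definition 3 (patrol policy).** Time is organized on three scales.

1. **Slots.** The first slot starts at time $1$. Slot $u\ge2$ starts at time $1+(u-1)Q+K\zeta_u$, where the $\zeta_u$ are independent and uniform on $\{0,1,2,3\}$. The first $K$ steps of a slot are *walking steps* and the rest are *dwelling steps*. In each slot, an agent goes to a target along a simple path with the fewest inactive vertices and then stays there. It samples at every step.

2. **Rounds.** A round consists of $2\lambda$ consecutive slots, during which each agent *attends* one piece. The agent forms a list of $2\lambda$ entries in which each option of the piece has exactly $J$ *marked* entries. Any remaining entries are unmarked and hold the first option of the piece. A fresh uniformly random cyclic rotation of this list gives its targets.

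3. **Windows.** A window consists of $gM$ consecutive rounds. Its *length* is $Q$ times its number of slots. The *clock* $s$ is the total length of the completed windows, and $g$ is the least integer for which the new window has length at least $W(s)$. A *phase* $\psi\in\{0,\dots,M-1\}$ is drawn uniformly at the start of the window and increases by one modulo $M$ every $g$ rounds. At phase $\psi$, agent $j$ attends piece $\lfloor(jM+\psi)/n\rfloor$.

A slot has at most $2Q$ steps and at least $Q/2$ dwelling steps. Since $2\lambda QM\le B$, a window has length between $W(s)$ and $2W(s)$.

Each piece corresponds to $n$ consecutive values of $jM+\psi$. It is therefore attended in exactly a fraction $f$ of the rounds of a window, by one agent at a time and by at most two agents overall.

For each option $i$, the agents who attend its original piece receive distinct labels in $\{1,2\}$. Those who attend its copies receive labels $3,4,\dots$. Samples are then recorded as follows.

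- Each pair of an option and a label has a marked and an unmarked *public account*. A dwelling sample at a listed target enters the corresponding one.
- Any other sample of an active option that the agent has not rejected (see below) enters the agent's *private account* for that option.
- All remaining samples are *discarded*.

Accounts are never reset, and public accounts change hands only at meetings. There are at most $2K(K+2)+nK\le6K^2$ accounts.

At the end of a round, each agent tests every account to which it added a sample in that round. It *rejects* the option if $U<a$ and *nominates* it if $L>b$. Whenever a listed target is an option that the agent has rejected, it substitutes the first active option that it has not rejected.

### B. Communication Policy

Agent $j$ always listens to agent $j-1$ modulo $n$. A *poll* lasts $n$ steps. An agent voting yes abstains throughout. Every other agent samples until it hears an abstention, and then abstains for the rest of the poll. At the end, all agents know whether anyone voted yes. A poll in which all vote no costs nothing.

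**Definition 4 (meetings).** A poll runs during the first $n$ steps of each round. An agent votes yes if it has nominated an option. In the first round of a window, it also votes yes if it has rejected an active option. A yes cancels the round and the rest of its window, no samples from that round are recorded, and a meeting begins.

A meeting also follows any window after which the clock is at least twice its value at the previous meeting. In particular, a meeting follows the first window.

At a meeting, the agents use one poll per bit to announce their nominations, their rejections, and the counts and sums of the public accounts they hold. If an option is nominated, it becomes the only active option. Otherwise they proceed as follows.

1. Remove the rejected options from $A$.
2. For each remaining option $i$, take the interval $[L_i,U_i]$ of its public account with the most entries. Remove $i$ if $U_i<\max_kL_k$.
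3. Intersect $[a,b]$ with $[\min_{i\in A}L_i,\ \max_{i\in A}U_i]$.

If one option remains, all agents go to it and sample it until time $T$. Otherwise they recompute the pieces and start a window at the next slot.

At most $8K$ public accounts are held at a time, and each takes $O(\ell)$ bits. A meeting, including the preceding poll and the wait for the next slot, therefore lasts $O(K^4\ell)$ steps. If an instruction is impossible or ambiguous, the agents follow any fixed rule. This does not happen in a sound run, apart from ties.

### C. Regret Analysis

The following lemma compares the improvement of the best option with the part of it that occurs while its piece is attended. The square in the last term is what gives the correct rate near $n=\alpha_\lambda$.

**Lemma 3.** *Let $\varepsilon_1,\dots,\varepsilon_m\in[0,q]$ be constants. Let $S\subseteq\{1,\dots,m\}$ be a random set with $|S|=fm$ and $\mathbb P(r\in S)=f>0$ for every $r$. For every random $\nu\in\{0,\dots,m\}$, however it depends on $S$,*
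$$
\mathbb E\sum_{r\le\nu}\varepsilon_r\le\frac4f\,\mathbb E\sum_{r\le\nu,\ r\in S}\varepsilon_r+16(1-f)^2mq\,\mathbb P(\nu<m).
$$

**Theorem 1.** *Let $T\ge K$ and $\sigma\ge1/T$, and let $\lambda\in[K/n,K]$ be an integer. There is a decentralized policy with $\gamma=1$ such that, on every instance satisfying Assumption 1,*
$$
R(T)\le C\left(\sigma\sqrt{(\lambda+\ln K)\ln T}+\kappa_\lambda\right)\sqrt{\min\left\{T,\frac{\lambda\sigma^2\ln T}{\Delta^2}\right\}}+CK^6\ln T\,\ln\min\{T,2/\Delta\}.
$$

The lower bounds hold for *centralized* policies, which see every agent's observations immediately. Call an instance *simple* if it satisfies Assumption 1, its rewards are independent Gaussians of variance $\sigma^2$, and at most one mean changes, at a single time.

**Theorem 2.** *If $T\ge K^2$, then for every centralized policy the supremum of $R(T)$ over simple instances is at least $\Phi\sqrt T/30$.*

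Applying Theorem 1 with the noise level $\max\{\sigma,1/T\}$ now gives the characterization.

**Corollary 1.** *For every connected graph, all $n,\gamma\ge1$, all $\sigma\in(0,1]$ and all $T\ge K^2$,*
$$
\tfrac1{30}\,\Phi\sqrt T\ \le\ R^*(T)\ \le\ C\,\Phi\sqrt{T\ln K\ln T}+CK^6\ln^2T .
$$

To compare with [1], let $n\le K$ and $\lambda=\lceil K/n\rceil$. By (1), $\kappa_\lambda\le\sqrt{\alpha/n}$, so Theorem 1 gives
$$
R(T)\le C\left[\Big(\frac Kn+\ln K\Big)\frac{\sigma^2\ln T}{\Delta}+\frac{\sigma\sqrt{\alpha K\ln T}}{n\Delta}+K^6\ln T\ln\frac2\Delta\right]. \tag{3}
$$
The middle term is linear in $\sigma$, unlike the usual statistical term. Such a term is unavoidable even when the gap is known.

**Theorem 3.** *Let $n\le\alpha/2$, $\Delta\le\sigma/8$ and $T\ge\sigma^2\alpha/(64n\Delta^2)$. For every centralized policy, even one that knows $\Delta$, the supremum of $R(T)$ over simple instances with gap at least $\Delta$ is at least $\sigma\alpha/(512\,n\Delta)$.*

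When $\alpha$ is proportional to $K$, this matches the middle term of (3) up to a factor $O(\sqrt{\ln T})$.

## IV. Examples

Below, $\asymp$ means equality up to absolute constants. We use that $\kappa_\lambda$ is a nondecreasing function of $\alpha_\lambda$.

**The threshold.** Fix $G$ and $n$, and let $T\to\infty$ with $\sigma=o(1/\sqrt{\ln T})$. Theorem 2 and Theorem 1 with $\lambda=K$ give
$$
R^*(T)\asymp\frac{\alpha-n}{\sqrt{n\alpha}}\sqrt T\quad\text{for }n<\alpha,
$$
with no logarithmic loss. For $n\ge\alpha$ they give $R^*(T)=o(\sqrt T)$, and $R^*(T)=O(\ln^2T)$ if $\sigma\le T^{-1/2}$.

**Small and large teams.** Taking $\lambda=\lceil K/n\rceil$ and $\lambda=\lceil2K/n\rceil$, respectively, in (1) gives
$$
\Phi\asymp\sigma\sqrt{K/n}+\sqrt{\alpha/n}\quad(n\le\alpha/2),\qquad
\Phi\asymp\sigma\sqrt{\lceil K/n\rceil}\quad(n\ge2\alpha).
$$
For a small team, a star of diameter two is thus as hard as a path with the same number of vertices.

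**Bipartite graphs.** Every component $\mathcal C$ of an induced subgraph contains an independent set of size $\lceil|\mathcal C|/2\rceil$. Hence $\alpha_\lambda=\alpha$ for $\lambda\ge2$, and for every $n$,
$$
\Phi\asymp\sigma\sqrt{\lceil K/n\rceil}+\frac{(\alpha-n)_+}{\sqrt{n\alpha}}.
$$
On the $10\times10$ lattice simulated in [1], the second term disappears at exactly 50 agents.

**The critical team size.** The numbers $K$, $\alpha$ and the diameter do not determine the rate. Let $n\ge2$, $K\ge2n$ and $1/(n^2K)\le\sigma^2\le n/K$. Both of the following graphs have $\alpha=n$ and diameter two.

Let $G_1$ consist of $n$ independent vertices completely joined to a clique on $K-n$ vertices. Every induced subgraph is connected or has no edges. Thus $\alpha_\lambda=n$ for $\lambda\ge K/n$, and
$$
\Phi(G_1)\asymp(\sigma^2K/n)^{1/2}.
$$

Let $G_2$ consist of a hub joined to $n-1$ leaves and to every vertex of a clique on $K-n$ vertices. Deleting the hub and using (1) gives $K/(2\lambda)-1\le\alpha_\lambda-n\le K/\lambda$. Put $\lambda_0=(K/(n\sigma))^{2/3}\in[K/n,K]$, so that $\sigma\sqrt{\lambda_0}=K/(n\lambda_0)$.

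For $K/n\le\lambda<\lambda_0/4$ we have $\kappa_\lambda\ge K/(\sqrt2\,n\lambda_0)$. For larger $\lambda$ we have $\sigma\sqrt\lambda\ge\sigma\sqrt{\lambda_0}/2$. The choice $\lambda=\lceil\lambda_0\rceil$ attains this order, so
$$
\Phi(G_2)\asymp(\sigma^2K/n)^{1/3}.
$$

## V. Conclusion

Under the non-stationarity allowed in [1], restricted movement has a leading-order cost, and the numbers $\alpha_\lambda$ describe that cost on every graph. At low noise, $\alpha$ agents are necessary and sufficient to remove it. Listening to more than one neighbor can improve the long-horizon rate by at most logarithmic factors.

Some limitations remain. The bounds differ by a factor of up to $O(\sqrt{\ln K\ln T})$ in the noise term. The additive term $K^6\ln^2T$ has not been optimized, so the characterization concerns long horizons, and (3) improves on [1] only for small gaps. The policy uses the horizon, and we make no claim of computational efficiency.

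## References

[1] P. Pankayaraj, D. H. S. Maithripala and J. M. Berg, "A decentralized policy with logarithmic regret for a class of multi-agent multi-armed bandit problems with option unavailability constraints and stochastic communication protocols," arXiv:2003.12968, 2020.

[2] R. Agrawal, M. V. Hegde and D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Automatic Control*, 1988.

[3] T. Zhang, K. Johansson and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419, 2022.

[4] P. Paschalidis, R. Zhang and N. Li, "Cooperative multi-agent graph bandits: UCB algorithm and regret analysis," arXiv:2401.10383, 2024.

[5] R. Allesiardo, R. Féraud and O.-A. Maillard, "Random shuffling and resets for the non-stationary stochastic bandit problem," arXiv:1609.02139, 2016.

[6] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *JMLR*, 2021.

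[7] O. Dekel, J. Ding, T. Koren and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014.

[8] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[9] M. Shi, X. Lin and L. Jiao, "Power-of-2-arms for bandit learning with switching costs," *MobiHoc*, 2022.

[10] C. Rouyer, Y. Seldin and N. Cesa-Bianchi, "An algorithm for stochastic and adversarial bandits with switching costs," *ICML*, 2021.

[11] I. Amir, G. Azov, T. Koren and R. Livni, "Better best of both worlds bounds for bandits with switching costs," arXiv:2206.03098, 2022.

[12] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

[13] V. Srivastava, F. Pasqualetti and F. Bullo, "Stochastic surveillance strategies for spatial quickest detection," arXiv:1210.3438, 2012.

[14] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

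[15] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[16] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[17] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," *NIPS*, 2011.

[18] P. Duchet and H. Meyniel, "On Hadwiger's number and the stability number," *Ann. Discrete Math.*, 1982.

[19] I. Newman, "Private vs. common random bits in communication complexity," *Inform. Process. Lett.*, 1991.

## Appendix

### A. Auxiliary Results

**Proof of Lemma 1.** Fix an account and $N\le T$. Stop the usual exponential supermartingale at the account's $N$th entry. This shows that the probability that the account reaches $N$ entries, and that their noise terms have a sum exceeding $4\sigma\sqrt{N\ell}$ in absolute value, is at most $2T^{-8}$. A union bound gives $12K^2T^{-7}\le1/T$.

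The probability that any reward is clipped is at most $2KTe^{-(T^2-1)^2/2}\le1/T$. Rounding changes an average by at most $T^{-2}/2\le\sigma\sqrt{\ell/N}$. ∎

**Proof of Lemma 2.** Let $I$ be a maximal independent set among the vertices at distance at least two from $A$. Every vertex lies in or is adjacent to $A\cup I$. The components of $G[A\cup I]$ are those of $G[A]$ and the single vertices of $I$. There are at most $\alpha$ of them.

Assign each vertex of $A\cup I$ to its component, and every other vertex to an adjacent component. Link two components if some edge of $G$ has its ends assigned to them. The resulting graph is connected, and each link is realized by a path with at most two interior vertices.

Traverse a spanning tree of this graph in depth-first order. Fewer than $2\alpha$ links are crossed. Each crossing enters at most three vertices outside $A$, and movement within a component of $G[A]$ enters none. Order the components of $G[A]$ by their first visits. ∎

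**Proof of Lemma 3.** Write $Y=\sum_{r\le\nu,\,r\in S}\varepsilon_r$, $F=\sum_{r\le m}\varepsilon_r$ and $\pi=\mathbb P(\nu<m)$. The left side of the claim is at most $F$.

If $f\le3/4$, use $fF=\mathbb E\sum_{r\in S}\varepsilon_r\le\mathbb EY+fmq\pi$ and $16(1-f)^2\ge1$.

If $f>3/4$ and $\pi\le1/2$, then $\mathbb P(r\in S,\ \nu=m)\ge1/4$ for every $r$. Hence $F\le4\,\mathbb EY$.

It remains to treat $\pi>1/2$. The sum of all terms outside $S$ is at most $z=(1-f)mq$. Let $r_0\in\{0,\dots,m\}$ be the largest index with $\sum_{r\le r_0}\varepsilon_r\le2z$. If $\nu>r_0$, then $Y\ge z$. So in all cases
$$
\sum_{r\le\nu,\ r\notin S}\varepsilon_r\le Y+\sum_{r\le r_0,\ r\notin S}\varepsilon_r .
$$
The last sum has expectation at most $2z(1-f)\le4(1-f)^2mq\pi$. Adding $Y$ to both sides proves the claim. ∎

### B. The Upper Bound

**Proof of Theorem 1.** Let $\theta=\min_{t\le T}\mu_{i_*}^t$. Define the *deviation* $d_i^t=|\mu_i^t-\theta|$ and the *excess* $e^t=d_{i_*}^t$, and set both to zero for $t>T$. Sampling $i\ne i_*$ costs exactly $e^t+d_i^t$. Write $w=b-a$, which never increases.

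Call a round *live* if it is not cancelled, starts by time $T$, and the run is sound when it starts. Call a window live if its first round is live. Whether a round is live is determined before its rotations are drawn, and whether a window is live is determined before its phase is drawn.

The live rounds of a live window form an initial segment. Only the last live window can contain a round that is not live, since this requires a nomination, unsoundness or the end of the horizon.

*Step 1: correctness.* While the run is sound, every account of $i_*$ has $U\ge\theta$, and every other account has $L\le\theta-\Delta$. So, as long as $a\le\theta\le b$, the option $i_*$ is neither rejected nor removed, and no other option is nominated.

Consider a meeting at clock $s$ that at least two options survive. No survivor has ever been rejected. By (2), each survivor was the marked target of its original piece in a fraction $fJ/(2\lambda)\ge1/(2\lambda)$ of the slots of each completed window. Each such slot put at least $Q/2$ samples into one of two accounts. Its fullest public account therefore has at least $s/(8\lambda)$ entries.

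The survivors' intervals all contain $\max_kL_k$. Their union is thus an interval of length at most $4\rho(s/(8\lambda))$. By soundness, it contains a point at least $\theta$ and a point at most $\theta-\Delta$. This preserves $a\le\theta\le b$ by induction, and bounds both $w$ and $\Delta$.

A window starting at clock $s>0$ follows a meeting at clock greater than $s/2$. In every such live window,
$$
\max\{w,\Delta\}\le80\sigma\sqrt{\lambda\ell/s}. \tag{4}
$$

*Step 2: the length of the search.* Let $0=s_1<s_2<\cdots$ be the starting clocks of the live windows. Write $s_{k+1}-s_k$ for the scheduled length of window $k$, including the last one, and $w_k$ for its value of $w$.

If $p>0$, then $p\ge1/K$ and $\kappa p^{-2}\le K^{3/2}$. For $k\ge2$ we have $s_k\ge B\ge K^3$, so $W(s_k)\le2s_k$ and $s_{k+1}\le5s_k$. Every starting clock is also at most $2T$. By (4), the total length of the live windows is at most
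$$
\tau=2B+5\min\{2T,\ 6400\lambda\sigma^2\ell/\Delta^2\}.
$$
Moreover,
$$
\sum_{k\ge2}\frac{s_{k+1}-s_k}{\sqrt{s_k}}\le4\sum_{k\ge2}\left(\sqrt{s_{k+1}}-\sqrt{s_k}\right)\le4\sqrt\tau. \tag{5}
$$
Put
$$
H=B+\left(\sigma\sqrt{(\lambda+\ln K)\ell}+\kappa\right)\sqrt\tau,\qquad H'=K^6\ell\ln\min\{T,2/\Delta\}.
$$
The coefficient of $\sqrt\tau$ is at most $C\sqrt B$, so it suffices to prove $R(T)\le C(H+H')$. From (4), (5) and the definition of $W$,
$$
\sum_kw_k(s_{k+1}-s_k)\le CH,\qquad p^2W(\tau)\le H,\qquad W(\tau)/K^2\le H. \tag{6}
$$

By Lemma 1, unsound runs contribute at most $2$ to $R(T)$. In a sound run, the team's regret is at most the sum of four quantities:

- the number of agent-steps spent in meetings and in the final walk;
- the number of samples discarded in live rounds;
- the deviations of the samples recorded in live rounds;
- $n$ times the excess during live rounds.

We bound these in turn. The bounds on live rounds hold even if the run later becomes unsound.

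*Step 3: meetings and discarded samples.* Each meeting removes an option or doubles the clock. A sound run, or the part of any run before its last live round, therefore has at most $K+1+\log_2(\tau/B)$ meetings. Since $\tau/B\le C\min\{T,\Delta^{-2}\}$, they take at most $CH'$ steps. This bound also covers the final walk, and the walking steps of the first slot and of each slot that follows a meeting.

Consider a live window without rejections. Apart from the walks just counted, samples are discarded only when an agent changes component. Each agent attends an interval of pieces, and the intervals of consecutive agents share at most an endpoint. In one window, an agent moves to its starting piece, passes each boundary in its interval at most once going forward, and wraps around at most once.

The function $c$ satisfies the triangle inequality. By Lemma 2, the team therefore discards at most $18\alpha$ samples in this window. If $p=0$, then $M=n$ by (2), nobody changes piece, and none are discarded. If $p>0$, each term on the left of (5) is at least $\kappa p^{-2}$, which bounds the number of live windows. The total per agent is at most
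$$
\frac{18\alpha}{n}\left(1+\frac{4p^2\sqrt\tau}{\kappa}\right)\le18K+72\kappa\sqrt\tau\le CH.
$$

At most $K$ live windows contain a rejection, since each but the last is followed by a removal. Only walking samples can be discarded in them. By (6), this adds at most $K\cdot K\cdot2W(\tau)/Q\le2H$ per agent.

*Step 4: recorded deviations.* Suppose that, in a sound run, an account with $N$ entries passes its test, so that $U\ge a$ and $L\le b$. The average of its means lies in $[a-2\rho(N),\,b+2\rho(N)]$. All these means lie on the same side of $\theta\in[a,b]$. Their deviations therefore sum to at most $N(w+2\rho(N))$.

An account that fails its test receives no samples in later live rounds. Apply the preceding bound to the entries received before the account's last live round of use. That last round adds at most $4\lambda Q$ entries. Since $w$ never increases, an account with $N$ entries from live rounds has total deviation at most
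$$
\sum_{\text{entries}}(w\text{ at the time of the entry})+10\sigma\sqrt{\ell N}+4\lambda Q. \tag{7}
$$
By (6), the first terms sum to at most $CnH$ over all accounts.

Order the options by their time of removal, placing those never removed last. The $m$th from the end is active only while $|A|\ge m$. The number of public accounts ever used is thus at most
$$
2\sum_{m=1}^K\left(2+\lceil n/m\rceil\right)\le8n(\lambda+\ln K).
$$
They receive at most $2n\tau$ entries. By Cauchy–Schwarz, their second terms in (7) sum to at most $40n\sigma\sqrt{(\lambda+\ln K)\ell\tau}\le CnH$.

The $K$ private accounts of an agent receive at most $K\tau/Q$ walking samples and at most $4KW(\tau)$ dwelling samples at substitutes. Their second terms sum to at most
$$
10\sigma\sqrt{\ell\tau}+20K\sqrt{\ell W(\tau)}\le10\sigma\sqrt{\ell\tau}+10K^4\ell+10W(\tau)/K^2\le CH.
$$
Finally, at most $CnK$ accounts are used, so the third terms sum to at most $CnK^6$. The recorded deviations total at most $CnH$.

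*Step 5: excess at dwelling steps.* Let $D_*$ be the total deviation recorded during live rounds in the marked accounts of $i_*$ with labels $1$ and $2$. By (2), these accounts are used in at most a fraction $1/\lambda$ of the scheduled slots of each window. They receive at most $2(s_{k+1}-s_k)/\lambda$ entries in window $k$. By (6) and (7),
$$
D_*\le\frac{CH}{\lambda}+20\sigma\sqrt{2\ell\tau/\lambda}+8\lambda Q\le\frac{CH}{\lambda}. \tag{8}
$$

Condition on all the slot boundaries. Let $\varepsilon_r$ be the sum of $e^t$ over the dwelling steps of round $r$. Call the round *attended* if the original piece containing $i_*$ is attended. In a live attended round, the fresh rotation makes $i_*$ the marked target of each slot with probability $J/(2\lambda)\ge1/(2\lambda f)$. Writing $f_r$ for the value of $f$ in round $r$, we obtain
$$
\mathbb E\sum_{r\text{ live and attended}}\frac{\varepsilon_r}{f_r}\le2\lambda\,\mathbb ED_*\le CH. \tag{9}
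$$

Now condition also on the history before a live window. The numbers $\varepsilon_r$ of its $m$ scheduled rounds are then constants, because the means are fixed in advance. Apply Lemma 3 with $S$ the set of attended rounds, $\nu$ the number of live rounds and $q=4\lambda Q$.

Here $mq\le4W(\tau)$ and $(1-f)^2\le4p^2$. The event $\nu<m$ occurs in at most one live window. Summing over windows and using (6) and (9),
$$
\mathbb E\sum_{r\text{ live}}\varepsilon_r\le CH+256p^2W(\tau)\le CH. \tag{10}
$$

*Step 6: excess at walking steps.* Let $Z_u$ be the excess at the walking steps of slot $u$. Let $F_u$ be the excess at the steps $(u-1)Q+1,\dots,uQ$. For $u\ge2$, the $Z_u$ are independent, lie in $[0,K]$ and satisfy $\mathbb EZ_u\le F_u/4$.

Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(Z_u/K)\le\exp(F_u/(2K))$. By the maximal inequality for nonnegative supermartingales,
$$
\Xi=\sup_{v\ge1}\sum_{u=2}^v(Z_u-F_u/2)
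$$
satisfies $\mathbb P(\Xi\ge Ky)\le\exp(-y)$. Thus $\mathbb E\,\Xi\le K$.

Let $v$ be the last slot of the last live round. Let $Z$ and $D$ be the total excess at the walking and dwelling steps, respectively, of slots $1,\dots,v$. These slots cover the steps $1,\dots,vQ$. Hence $Z\le K+\Xi+(Z+D)/2$, that is,
$$
Z\le2K+2\Xi+D.
$$
Each of these slots belongs to a live round or to a meeting. Step 3 and (10) give $\mathbb ED\le C(H+H')$, so the same bound holds for $\mathbb EZ$. This proves the theorem with shared randomness.

*Step 7: removing shared randomness.* We use the argument of Newman [19]. The team's actions are determined by the shared seed and the table of rounded rewards. There are $(2T^4+1)^{KT}$ possible tables.

By Hoeffding's inequality and a union bound, there is a list of $T^{O(1)}$ seeds with the following property. For every table, agent $j$, time $t$ and $i\in V\cup\{\varnothing\}$, drawing the seed uniformly from the list changes the probability of $\varphi_j^t=i$ by at most $1/((K+1)T)$. This changes $R(T)$ by at most $1$ on every instance.

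Agent $0$ privately draws an index into this list and announces it in $O(\ell)$ polls. The team then runs the policy for the remaining steps. These steps form an initial part of a horizon-$T$ instance satisfying Assumption 1, and all regret terms are nonnegative, so the bound still applies. The announcement costs $O(K\ell)$ per agent. ∎

### C. The Lower Bounds

For nonempty $A\subseteq V$, let $\mathbb P_A$ be the Gaussian instance with constant means $1/2$ on $A$ and $0$ elsewhere. Let $N_i$ be the expected number of steps, under $\mathbb P_A$, at which at least one agent samples $i$.

Raising the mean of $i$ by $\eta$ gives a relative entropy of $N_i\eta^2/(2\sigma^2)$ between the laws of the team's history. By Pinsker's inequality, their total variation distance is at most
$$
\eta\sqrt{N_i}/(2\sigma). \tag{11}
$$

**Proof of Theorem 2.** Let $\bar R$ be the supremum in the theorem. Since $\Phi\le2\sqrt K$, the claim holds if $\bar R\ge T/8$. Assume $\bar R<T/8$.

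For a fixed horizon, the regret is continuous in the Gaussian means. Adding a vanishing amount to the mean of one $i\in A$ therefore shows that the regret is at most $\bar R$ under $\mathbb P_A$. The same holds for the instance obtained from $\mathbb P_A$ by raising the mean of one $i\in A$ to $1$ from some time onward.

*Step 1: every candidate must be sampled often.* Let $o_i$ be the expected number of agents sampling $i$ under $\mathbb P_A$, averaged over time. Then $N_i\le T\min\{1,o_i\}$.

Suppose that $i\in A$ and $o_i\le n/2$. Raise its mean at all times by $\eta=\min\{1/2,\ \sigma/(2\sqrt{N_i})\}$. By (11), the expected fraction of agent-steps that sample $i$ is then at most $3/4$. Hence $\bar R\ge\eta T/4$. This forces $\eta<1/2$, and so
$$
N_i\ge T/x,\qquad x=\frac{64\bar R^2}{\sigma^2T}.
$$
For $A=V$, some option has $o_i\le n/K\le n/2$. Thus $x\ge\max\{1,K/n\}$. For every $A$ and every $i\in A$, it follows that
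$$
o_i\ge\min\{1/x,\ n/2\}\ge1/(2x). \tag{12}
$$
Set $\lambda=\lceil4x\rceil\le5x$. Then $\lambda\ge K/n$ and $\sigma\sqrt\lambda\le18\bar R/\sqrt T$. It remains to show that $\kappa_\lambda\le12\bar R/\sqrt T$. We may assume $\delta=\alpha_\lambda-n\ge1$.

*Step 2: some components must be vacant.* Choose $A$ attaining $\alpha_\lambda$, and work under $\mathbb P_A$. Call a component of $G[A]$ *small* if it has at most $\lambda$ vertices. Let $m\le\alpha_\lambda$ be the number of small components.

By (12), each other component $\mathcal C$ holds on average at least $2|\mathcal C|/\lambda\ge\lceil|\mathcal C|/\lambda\rceil$ agents. Together they hold at least $\alpha_\lambda-m$. The small components therefore hold on average at most $m-\delta$ agents, so on average at least $\delta$ of them are vacant.

Let $\mathcal I$ be the collection, over all small components, of the maximal intervals in $\{1,\dots,T\}$ during which the component contains no agent. We have shown that
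$$
\mathbb E\sum_{I\in\mathcal I}|I|\ge\delta T. \tag{13}
$$

*Step 3: vacancies must be short.* Fix a small component and a time $t$. Let $Y_t$ be the number of consecutive steps, starting at $t$ and ending by $T$, at which it is vacant.

Raise the mean of one of its options to $1$ from time $t$ onward. With the same noise and random choices, the team behaves identically until an agent next occupies the component. Every agent loses at least $1/2$ at each of these $Y_t$ steps. Hence $\mathbb EY_t\le2\bar R$.

An interval $I$ contributes $|I|(|I|+1)/2$ to $\sum_tY_t$. Summing over times and small components gives
$$
\mathbb E\sum_{I\in\mathcal I}|I|^2\le4\bar RTm. \tag{14}
$$

*Step 4: vacancies must be few.* A vacancy that ends before $T$ ends because an agent enters the component. At the preceding step that agent was outside $A$, where it lost $1/2$. Different vacancies give different such agent-steps. Therefore
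$$
\mathbb E|\mathcal I|\le m+2n\bar R. \tag{15}
$$

By Cauchy–Schwarz, (13)–(15) give
$$
\delta^2T\le4\alpha_\lambda^2\bar R+8n\alpha_\lambda\bar R^2.
$$
If the second term is at least $\delta^2T/2$, then $\bar R\ge\kappa_\lambda\sqrt T/4$. Otherwise
$$
\bar R\ge\frac{\delta^2T}{8\alpha_\lambda^2}=\kappa_\lambda\sqrt T\cdot\frac{\delta\sqrt{nT}}{8\alpha_\lambda^{3/2}}\ge\frac{\kappa_\lambda\sqrt T}{12},
$$
because $\sqrt T\ge K\ge\alpha_\lambda$ and $\delta^2n\ge(\delta+n)/2=\alpha_\lambda/2$. In both cases $\Phi\le\sigma\sqrt\lambda+\kappa_\lambda\le30\bar R/\sqrt T$. ∎

**Proof of Theorem 3.** Let $\bar R$ be the supremum in the theorem, and let $A$ be an independent set of size $\alpha$. Put
$$
k=\left\lfloor\frac{\sigma}{4\Delta}\right\rfloor\ge\frac{\sigma}{8\Delta},\qquad
h=\left\lfloor\frac{\sigma\alpha}{16n\Delta}\right\rfloor\ge\frac{\sigma\alpha}{32n\Delta}.
$$
Consider only the first $kh\le T$ steps, divided into $k$ blocks of $h$ steps. For $i\in A$, obtain $\mathbb P_i$ from $\mathbb P_A$ by raising the mean of $i$ by $\Delta$. By (11) and concavity, the total variation distance between $\mathbb P_A$ and $\mathbb P_i$, averaged over $i\in A$, is at most
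$$
\frac{\Delta}{2\sigma}\sqrt{\frac{nkh}{\alpha}}\le\frac1{16}.
$$

If $\bar R>\alpha k/(64n)$, we are done. Otherwise let $Y$ be the number of agent-steps spent outside $A$. Under each $\mathbb P_i$ we have $\mathbb E_iY\le2n\bar R\le\alpha k/32$, so $\mathbb P_i(Y>\alpha k/4)\le1/8$. Some $\mathbb P_i$ is within $1/16$ of $\mathbb P_A$. Hence $\mathbb P_A(Y\le\alpha k/4)\ge3/4$.

An agent that visits $r$ distinct vertices of $A$ in a block spends at least $r-1$ steps of that block outside $A$. So at most $nk+Y$ of the $\alpha k$ pairs of an option in $A$ and a block are visited. Since $n\le\alpha/2$, the average probability under $\mathbb P_A$ that a pair is unvisited is at least $3/16$.

Consequently, there are an option $i$ and a block such that, under $\mathbb P_i$, nobody visits $i$ in that block with probability at least $1/8$. Raise the mean of $i$ to $1$ from the start of that block. The new instance is simple, its gap is at least $\Delta$, and the probability of this event is unchanged. On the event, every agent loses at least $h/2$. Thus $\bar R\ge h/16\ge\sigma\alpha/(512\,n\Delta)$. ∎
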